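# Cramér-type theorems for LSE in regression models with long-range dependent errors on spheres and other surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares estimators in regression models whose errors are non-linear functions of a long-range dependent Gaussian field. Known results bound the Kolmogorov distance between the normalized estimator and its Hermite-type limit. We bound the relative error of the tail probabilities, for every Hermite rank, in a zone that grows as a power of the radius. For non-Gaussian limits this zone cannot be enlarged in general. Beyond it, exact tail asymptotics are derived up to the scale of large deviations, in closed form for spheres. The results allow non-smooth regressors and general observation surfaces.

**AMS classification:** 60F10, 60G60, 62J05.

## 1. Introduction

Regression models for spherical data are common in cosmology and the earth sciences, where tests are often run at very small significance levels. At such levels a limit distribution is useful only if it approximates the true tail probability with a small *relative* error.

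Regression for random fields on spheres goes back to [27] and [15]. If the errors are non-linear functions of a long-range dependent Gaussian field, the least squares estimator (LSE) obeys a non-central limit theorem of the type found in [13, 26]. Rates in such theorems were obtained in [2] for solid bodies and in [22] for hypersurfaces.

The work closest to this article is by Anh, Olenko and Vaskovych [3]. Their Theorem 4 bounds the Kolmogorov distance between the normalized LSE on a sphere of radius $r$ and its limit, at best by a power $r^{-\varkappa}$. Whatever its exponent, such a bound cannot resolve probabilities smaller than $r^{-\varkappa}$. For Hermite rank $\kappa$ it therefore controls the relative error only for thresholds of order $(\ln r)^{\kappa/2}$.

This article replaces the uniform bound by a relative one, in the spirit of Cramér's theorem [12]. Suppose that the covariance decays as $r^{-\alpha}$ and that $\kappa\ge2$. Theorem 1 shows that the ratio of the tails tends to one, at an explicit rate, for thresholds $o(r^{\kappa\alpha/6})$. Theorem 2 gives exact asymptotics of Bahadur–Rao type [4] for thresholds up to $cr^{\kappa\alpha/2}$. Theorem 3 makes these explicit for spheres and shows that the exponent $\kappa\alpha/6$ is optimal.

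These theorems need a growth condition on the non-linear function, but no continuity. A by-product that needs no such condition improves the exponent of [3, Theorem 4] in all cases. It also extends that theorem to general surfaces, as conjectured in [3].

Relative errors under long-range dependence were studied for normal limits in [23, 25]. Exact tail asymptotics are known for Gaussian quadratic forms [6, 28] and for finite-dimensional chaoses [14]. Logarithmic tails of Hermite-type laws follow from [8], see also [20]. We know of no earlier Cramér-type theorem for general non-linear functionals with a non-Gaussian Hermite limit.

Several known ideas enter the proofs. Lemma 4 is a Gaussian tail version of the randomized concentration inequalities of [10]. The negative moments in Lemma 3 were obtained for weighted Hermite integrals on an interval in [19], by a different argument. Theorem 2 follows the Laplace method on Wiener space [5], and its formula is an infinite-dimensional analogue of the one in [9].

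Section 2 collects notation and known inequalities. The model and results are given in Section 3 and proved in Section 4. Section 5 contains examples, and Section 6 lists open problems.

## 2. Definitions

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the radius, the threshold or the order $p$ of a moment. We write $\phi$ and $\bar\Phi$ for the standard normal density and tail, and $\|\cdot\|_p$ for the $L_p(\Omega)$ norm.

**Definition 1.** A probability measure $\mu$ with compact support $S\subset\mathbb R^d$ is *$n$-regular*, $0<n\le d$, if $\mu\{y:\|x-y\|\le s\}\le Cs^n$ for all $x$ and $s>0$.

The normalized surface measure of a sphere, a cube or any compact Lipschitz hypersurface is $(d-1)$-regular. Summation over dyadic shells gives, for $\gamma<n$,
$$\sup_x\int\frac{\mu(dy)}{\|x-y\|^{\gamma}}<\infty,\qquad \sup_x\int\frac{\mu(dy)}{(1+r\|x-y\|)^{n+1}}\le Cr^{-n}.\tag{1}$$

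Put $c_2(d,\gamma)=\Gamma(\frac{d-\gamma}2)/(2^\gamma\pi^{d/2}\Gamma(\frac\gamma2))$. Let $w\in L_2(\mu)$, $\gamma_j>0$ and $\gamma=\gamma_1+\dots+\gamma_k<n$. The composition and energy formulas for Riesz kernels [16], together with Schur's test, yield
$$\int|\widehat{w\mu}(\lambda_1+\dots+\lambda_k)|^2\prod_{j=1}^k\frac{c_2(d,\gamma_j)\,d\lambda_j}{\|\lambda_j\|^{d-\gamma_j}}=\iint\frac{w(x)w(y)}{\|x-y\|^{\gamma}}\,d\mu\,d\mu\le C\|w\|_{L_2(\mu)}^2.\tag{2}$$

**Definition 2.** For $G\in L_2(\mathbb R,\phi)$ let $C_j=\int GH_j\phi$, where $H_j$ are the Hermite polynomials. If $C_0=0$, the *Hermite rank* of $G$ is the least $\kappa$ with $C_\kappa\ne0$.

Let $W$ be an isonormal process on a real separable Hilbert space $\mathfrak H$. We denote multiple Wiener–Itô integrals by $I_k$, the Malliavin derivative by $D$ and its adjoint by $D^*$, and we put $D_vF=\langle DF,v\rangle$; see [21]. Tensors carry the Hilbert–Schmidt norm $\|\cdot\|$.

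**Definition 3.** For a symmetric $K\in\mathfrak H^{\otimes k}$, let $\|K\|_*$ be the supremum of $\langle K,v_1\otimes v_2\rangle$ over $1\le j<k$ and unit vectors $v_1\in\mathfrak H^{\otimes j}$, $v_2\in\mathfrak H^{\otimes(k-j)}$. For $k=1$ put $\|K\|_*=0$.

**Lemma 1.** *Let $p\ge2$, $m\ge1$ and $F\in\mathbb D^{m,p}$.*

*(a) ([24]) $\|F-\mathbf EF\|_p\le C\sqrt p\,\|DF\|_p$, also for Hilbert-valued $F$. In particular, $\|I_k(K)\|_p\le Cp^{k/2}\|K\|$.*

*(b) ([1, Theorem 1.2], based on [17]) Put $a_k=\|\mathbf ED^kF\|$ and $a_k^*=\|\mathbf ED^kF\|_*$ for $k<m$. If $\|D^mF\|\le a_m$ and $\|D^mF\|_*\le a_m^*$ a.s., then*
$$\|F-\mathbf EF\|_p\le C\sum_{k=1}^m\big(p^{1/2}a_k+p^{k/2}a_k^*\big).$$

Part (b) uses the fact that every partition norm of [1] with at least two blocks is at most $\|\cdot\|_*$. The constants do not depend on the dimension, so the finite-dimensional statements extend by conditioning on finitely many coordinates. Moment bounds will be turned into tail bounds by $P(|F|>e\|F\|_p)\le e^{-p}$.

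**Lemma 2** ([11, Theorem 1]). *If a centred Gaussian vector $(Z_j)$ has correlation matrix at most $pI$, then $\mathbf E\prod_jF_j(Z_j)\le\prod_j\|F_j(Z_j)\|_p$ for all measurable $F_j\ge0$.*

## 3. Model and results

Let $\mu$ be $n$-regular and let $G$ have Hermite rank $\kappa\ge1$. We observe
$$\xi(rx)=a\,h_{rad}(r)h(x)+G(\eta(rx)),\qquad x\in S.$$
Here $a$ is unknown, $h_{rad}(r)\ne0$, and $h$ is bounded, measurable and non-zero in $L_2(\mu)$. The LSE is $\hat a_r=\int\xi(rx)h(x)\,d\mu\big/\big(h_{rad}(r)\int h^2d\mu\big)$.

**Assumption 1.** The field $\eta$ is measurable, centred, homogeneous, isotropic and Gaussian. Its covariance satisfies $B(0)=1$ and $B(x)\sim\|x\|^{-\alpha}L(\|x\|)$ as $\|x\|\to\infty$, where $L$ is slowly varying and $0<\alpha<n/\kappa$.

**Assumption 2.** The field has the spectral density $f(\lambda)=c_2(d,\alpha)\|\lambda\|^{\alpha-d}L(1/\|\lambda\|)$. The function $L$ is bounded on bounded intervals, and for large $r$
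$$|1-L(sr)/L(r)|\le Cg(r)\ln s,\qquad s\ge1,\tag{3}$$
where $g(r)\to0$ and $g$ is regularly varying of index $\tau\le0$.

These are the conditions of [3], where (3) has the smaller factor $(s^\tau-1)/\tau$ if $\tau<0$. The next assumption plays the role of Cramér's condition.

**Assumption 3.** $G=G_0+G_1$, where $G_0$ is bounded and measurable, and $G_1$ has a bounded continuous derivative of order $\kappa+1$.

It holds for indicators, for Lipschitz functions, and for functions made of finitely many polynomial pieces of degree at most $\kappa+1$.

Fix any $\beta\in(0,(n-\kappa\alpha)/2)$ and write
$$\varepsilon=\big(r^{-\alpha}L(r)\big)^{1/2},\qquad\omega=r^{-\beta},\qquad g=g(r).$$
The normalized error of the LSE is
$$X_{r,G}=\frac{\kappa!\,h_{rad}(r)\int h^2d\mu}{C_\kappa\varepsilon^\kappa}(\hat a_r-a)=\frac{\kappa!}{C_\kappa\varepsilon^\kappa}\int G(\eta(rx))h(x)\,\mu(dx).$$
For spheres it differs from the variable in [3] by a constant factor. It does not change when $G$ is rescaled, so we assume that $C_\kappa=\kappa!$.

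We now place all variables on one probability space. Since $L$ is slowly varying, $f$ is bounded away from zero on some annulus. Choose a non-zero smooth radial function $f_2$ supported in this annulus, with $0\le f_2\le f/2$, and put $f_1=f-f_2$. The corresponding covariances are $B_1$ and $B_2$. Note that $B_2$ is a Schwartz function.

Let $\mathfrak H$ be the real Hilbert space of functions $v\in L_2(\mathbb R^d;\mathbb C^2)$ with $v(-\lambda)=\overline{v(\lambda)}$. For $r\le\infty$ put
$$e_x^r(\lambda)=\sqrt{c_2(d,\alpha)}\,e^{i\langle\lambda,x\rangle}\|\lambda\|^{(\alpha-d)/2}q_r(\lambda),$$
where $q_\infty=(1,0)$ and, for finite $r$,
$$q_{r,j}(\lambda)=\left(\frac{f_j(\lambda/r)\,\|\lambda\|^{d-\alpha}}{c_2(d,\alpha)\,\varepsilon^2r^d}\right)^{1/2},\qquad j=1,2.$$
We may then take $\eta(rx)=\varepsilon W(e_x^r)$. The two coordinates of $\mathfrak H$ split $W$ into independent parts $W_1,W_2$, and they split $\eta$ into $\eta_1+\eta_2$.

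Define $A_k^rw=\int(e_x^r)^{\otimes k}w(x)\,\mu(dx)$, pointwise in $(\lambda_1,\dots,\lambda_k)$. Put $K_r=A_\kappa^rh$ and $K=K_\infty$. By (2), $K\in\mathfrak H^{\otimes\kappa}$. The Hermite-type limit and its tail are
$$X_\kappa=I_\kappa(K),\qquad\Psi(z)=P(X_\kappa>z).$$

We study upper tails and assume that $\kappa$ is odd or $\mu\{h>0\}>0$. Lower tails correspond to replacing $h$ by $-h$. Put
$$J(v)=\langle K,v^{\otimes\kappa}\rangle,\qquad\Lambda=\sup_{\|v\|=1}J(v),\qquad t=t(z)=\max\{2,(z_+/\Lambda)^{1/\kappa}\}.$$
Lemma 7 below shows that $\Lambda$ is positive and attained.

**Lemma 3.** *The variable $\|DX_\kappa\|^{-1}$ has moments of all orders, and $X_\kappa$ has a continuous density. Moreover, $\ln\Psi(z)\sim-t^2/2$ as $z\to\infty$, and $-\Psi'(z)\le Ct^{2-\kappa}\Psi(z)$ for all $z$.*

For a random variable $Q\ge0$ put $\pi_z(Q)=P(-Q<X_\kappa-z\le Q)$. Every random variable $Y$ satisfies
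$$|P(X_\kappa+Y>z)-\Psi(z)|\le\pi_z(|Y|).\tag{4}$$

**Lemma 4.** *If $0\le Q\in\mathbb D^{1,2}$, then $\pi_z(Q)\le C(\|Q\|_2+\|DQ\|_2)$. If, in addition,*
$$\varsigma:=t^{2-\kappa}\|Q\|_{2t^2}+t^{1-\kappa}\|DQ\|_{2t^2}\le c,$$
*then $\pi_z(Q)\le C\varsigma\,\Psi(z)$.*

The main result is the following.

**Theorem 1.** *Let Assumptions 1–3 hold, and put*
$$\Delta=\varepsilon t^3+g\,t^2+\omega\,t^{(2-\kappa)_+}.$$
*There are $c,C>0$ such that, for all large $r$ and all real $z$ with $\Delta\le c$,*
$$\left|\frac{P(X_{r,G}>z)}{P(X_\kappa>z)}-1\right|\le C\Delta.$$

In particular, if $\kappa\ge2$ and $\tau<-\alpha/3$, the ratio tends to one for $z=o\big((r^\alpha/L(r))^{\kappa/6}\big)$.

**Corollary 1.** *Under Assumptions 1 and 2, the Kolmogorov distance satisfies $\rho(X_{r,G},X_\kappa)\le C(\varepsilon+g+\omega^{2/3})$ for large $r$. Under Assumption 3, $\omega^{2/3}$ can be replaced by $\omega$.*

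**Remark 1.** The sign condition on $h$ is immaterial here, since $h$ can be replaced by $-h$. For $\tau<0$ and any $G\in L_2(\mathbb R,\phi)$, the corollary gives every exponent below $\min\{\frac\alpha2,\frac{n-\kappa\alpha}3,-\tau\}$. The exponents in [3, Theorem 4], where $n=d-1$, are below $\frac13\min\{\frac{\alpha(n-\kappa\alpha)}{n-(\kappa-1)\alpha},-2\tau\}$, which is strictly smaller. For $\tau=0$ the corollary gives the rate $g$, against at best $g^{2/3}$ in [3].

For larger thresholds the tail depends on the whole function
$$\bar G(m)=\mathbf EG(m+\eta(0))=\sum_{j\ge\kappa}\frac{C_jm^j}{j!}.$$
It enters through
$$J_r(v)=\varepsilon^{-\kappa}\int\bar G(\varepsilon\langle v,e_x^r\rangle)h(x)\,\mu(dx),\qquad v\in\mathfrak H.$$

**Assumption 4.** On the unit sphere of $\mathfrak H$, the function $J$ has finitely many maximizers $u_i$. Each of them satisfies $\langle\nabla^2J(u_i)w,w\rangle<\kappa\Lambda\|w\|^2$ for all non-zero $w\perp u_i$.

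Let $u$ be a unit vector, $\Pi$ the projection onto $u^\perp$, and $M$ a symmetric Hilbert–Schmidt operator. If the eigenvalues $\mu_j$ of $\Pi M\Pi$ are less than one, put
$$\mathcal D(M,u)=\mathbf E\,e^{(I_2(\Pi M\Pi)-\langle Mu,u\rangle)/2}=e^{-\langle Mu,u\rangle/2}\prod_j\big((1-\mu_j)e^{\mu_j}\big)^{-1/2}.$$

**Theorem 2.** *Let $\kappa\ge2$ and let Assumptions 1–4 hold. There are $c,\delta_0>0$ such that, for large $r$ and $z$ with $\varepsilon t\le c$, one can find $v_i\in\mathfrak H$ and $\varrho_i>0$ with*
$$\|v_i-tu_i\|\le\delta_0t,\qquad J_r(v_i)=z,\qquad\nabla J_r(v_i)=\varrho_iv_i.\tag{5}$$
*For any such choice, uniformly in the region $\varepsilon t\le c$ as $r,z\to\infty$,*
$$P(X_{r,G}>z)\sim\sum_i\mathcal D\Big(\frac{\nabla^2J_r(v_i)}{\varrho_i},\frac{v_i}{\|v_i\|}\Big)\,\bar\Phi(\|v_i\|).$$

Now let $\mu$ be uniform on the unit sphere, so that $n=d-1$. Let $d_j$ be the dimension of the space of spherical harmonics of degree $j$. Put
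$$\sigma_r^2=\iint B(r(x-y))\,d\mu\,d\mu,\qquad\sigma_*^2=\iint\frac{d\mu\,d\mu}{\|x-y\|^\alpha},$$
$$\nu_j=\prod_{i=0}^{j-1}\frac{i+\alpha/2}{i+n-\alpha/2},\qquad\mathcal D_0(s)=e^{-s/2}\prod_{j\ge1}\big((1-s\nu_j)e^{s\nu_j}\big)^{-d_j/2}.$$

**Theorem 3.** *In this setting let $h\equiv h_{rad}\equiv1$ and $\kappa\ge2$, and let Assumptions 1–3 hold.*

*(a) There is $y_0>0$ such that, uniformly in $y\le y_0$ as $r\to\infty$ and $y/\varepsilon^\kappa\to\infty$,*
$$P(\hat a_r-a>y)\sim\sum_m\mathcal D_0\Big(\frac{m\bar G''(m)}{\bar G'(m)}\Big)\,\bar\Phi\Big(\frac{|m|}{\sigma_r}\Big).$$
*The sum is over the roots of $\bar G(m)=y$ near zero. There is one for odd $\kappa$ and there are two for even $\kappa$.*

*(b) If $r\to\infty$, $\varepsilon z^{3/\kappa}\to w\in(0,\infty)$ and $gz^{2/\kappa}\to0$, then*
$$\frac{P(X_{r,G}>z)}{P(X_\kappa>z)}\to\begin{cases}e^{\gamma_Gw},&\kappa\text{ odd},\\ \cosh(\gamma_Gw),&\kappa\text{ even},\end{cases}\qquad\gamma_G=\frac{C_{\kappa+1}}{\kappa(\kappa+1)C_\kappa\sigma_*^2}.$$

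Thus, when $C_{\kappa+1}\ne0$, the zone stated after Theorem 1 cannot be enlarged, and the term $\varepsilon t^3$ has the correct order at its boundary.

## 4. Proofs of the results from Section 3

Throughout, $r$ is large. We regard $A_k^r$ as an operator from $L_2(\mu)$ to $\mathfrak H^{\otimes k}$ and denote its adjoint by $U_k^r$. For finite $r$ we have $U_k^rv(x)=\langle v,(e_x^r)^{\otimes k}\rangle$.

**Lemma 5.** *Under Assumptions 1 and 2 the following hold.*

*(a) $\|A_\kappa^r-A_\kappa^\infty\|\le C(g+\omega)$, and $\|A_k^r-A_k^\infty\|\le C(g+\varepsilon)$ for $k<\kappa$, in operator norm. Also $\|A_k^r\|\le C$ for $k\le\kappa$, and $\|U_1^rv\|_{L_{2\kappa}(\mu)}\le C\|v\|$.*

*(b) $\|K_r-K\|_*\le C(g+\varepsilon)$. If $\kappa=1$, then $|\langle K_r-K,K\rangle|\le C(g+\omega^2)$.*

*(c) If $|w|\le1$, then $\|A_{\kappa+1}^rw\|_*\le C$ and $\varepsilon\|A_{\kappa+1}^rw\|\le C(\varepsilon+\omega)$.*

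*Proof.* We have $|q_r(\lambda)|^2=L(r/\|\lambda\|)/L(r)$. Potter's bounds [7, Theorem 1.5.6] and the local boundedness of $L$ give $|q_r(\lambda)|\le C(\|\lambda\|^\delta+\|\lambda\|^{-\delta})$ for every $\delta>0$. We claim that, for all $\gamma,\delta>0$,
$$|q_r(\lambda)-q_\infty|\le C(g+r^{-\gamma})\big(\|\lambda\|^{\gamma+\delta}+\|\lambda\|^{-\delta}\big).\tag{6}$$

Fix a large $r_0$. For $\|\lambda\|>r/r_0$ the claim follows from the bound on $|q_r|$. Otherwise $q_{r,2}(\lambda)=0$, so the left side is at most $\big||q_r|^2-1\big|$. For $\|\lambda\|\le1$ we apply (3) directly. For $1\le\|\lambda\|\le r/r_0$, condition (3) gives the bound $C|q_r|^2g(r/\|\lambda\|)\ln\|\lambda\|$. We then apply Potter's bounds to $g(r)+r^{-\gamma}$, which is regularly varying of index at least $-\gamma$. This proves (6).

(a) Write $q_r(\lambda_1)\otimes\dots\otimes q_r(\lambda_k)-q_\infty^{\otimes k}$ as a telescoping sum. By (6) with small $\delta$ and by (2), $\|A_k^r-A_k^\infty\|\le C(g+r^{-\gamma})$ whenever $2\gamma<n-k\alpha$. Take $\gamma=\beta$ for $k=\kappa$, and $\gamma>\alpha/2$ for $k<\kappa$. The operators $A_k^\infty$ are bounded by (2). The last claim follows from $(U_1^rv)^\kappa=U_\kappa^r(v^{\otimes\kappa})$.

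(b) For finite $r$,
$$\langle A_k^rw,v_1\otimes v_2\rangle=\int w\,(U_j^rv_1)(U_{k-j}^rv_2)\,d\mu.\tag{7}$$
By (a), this extends to $r=\infty$ when $k\le\kappa$. The first bound now follows from (a) and the Cauchy–Schwarz inequality. The second follows from (2) and (6) with $\gamma=2\beta$.

(c) The first bound follows from (7) and (a). Potter's bounds give $|B(r(x-y))|\le\min\{1,C\varepsilon^2\|x-y\|^{-\alpha-\delta}\}$ on $S\times S$. Take $\theta=1$ if $(\kappa+1)\alpha<n$. Otherwise take $\theta<1$ with $2\beta<\theta\alpha<n-\kappa\alpha$. By (1),
$$\iint|B(r(x-y))|^{\kappa+1}d\mu\,d\mu\le C\varepsilon^{2(\kappa+\theta)}\le C\varepsilon^{2\kappa}(\varepsilon^2+\omega^2).\tag{8}$$
Since $\langle e_x^r,e_y^r\rangle=\varepsilon^{-2}B(r(x-y))$, this is the second bound. ∎

For $v\in\mathfrak H$, let $X^v$ be the variable $X_{r,G}$ after the shift $W\mapsto W+\langle v,\cdot\rangle$. The shift adds $m(x)=\varepsilon U_1^rv(x)$ to $\eta(rx)$. Note that
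$$\nabla^kJ_r(v)=\varepsilon^{k-\kappa}A_k^r\big(h\,\bar G^{(k)}(m)\big).\tag{9}$$

**Lemma 6.** *Under Assumptions 1–3,*
$$X^v=\sum_{k=0}^\kappa\frac{I_k(\nabla^kJ_r(v))}{k!}+R^v+N^v,$$
*where $R^v$ is orthogonal to the chaoses of order at most $\kappa$. With constants independent of $v$,*
$$\|D^{\kappa+1}R^v\|\le C(\varepsilon+\omega),\qquad\|D^{\kappa+1}R^v\|_*\le C\varepsilon,\qquad P(|N^v|>s\mid W_1)\le2e^{-cs^2/\omega^2}.$$
*Consequently, for $p\ge2$,*
$$\|R^v\|_p+\|N^v\|_p\le C\big(\omega p^{1/2}+\varepsilon p^{(\kappa+1)/2}\big).\tag{10}$$

*Proof.* The Hermite coefficients of $G(m(x)+\cdot)$ are $\bar G^{(k)}(m(x))$. By (9), those with $k\le\kappa$ produce the displayed sum. Let $F(x,\cdot)$ be the rest of the Hermite expansion.

Choose $\chi_0,\dots,\chi_\kappa\in C_c^\infty(\mathbb R)$ biorthogonal to $H_0,\dots,H_\kappa$ in $L_2(\mathbb R,\phi)$. Put
$$F_0(x,\cdot)=G_0(m(x)+\cdot)-\sum_{j\le\kappa}\chi_j\int G_0(m(x)+s)H_j(s)\phi(s)\,ds,\qquad F_1=F-F_0.$$
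Both functions are orthogonal to $H_0,\dots,H_\kappa$. Moreover, $F_0$ and the derivative of $F_1(x,\cdot)$ of order $\kappa+1$ are bounded uniformly in $x$ and $v$. The function $F_2(x,s)=\mathbf EF_0(x,s+\eta_2(0))$ has uniformly bounded derivatives in $s$ of each order. Define
$$R^v=\varepsilon^{-\kappa}\int\big[F_1(x,\eta(rx))+F_2(x,\eta_1(rx))\big]h\,d\mu,$$
$$N^v=\varepsilon^{-\kappa}\int\big[F_0(x,\eta(rx))-F_2(x,\eta_1(rx))\big]h\,d\mu.$$

We have $F_2(x,\eta_1(rx))=\mathbf E[F_0(x,\eta(rx))\mid W_1]$, and this conditioning preserves each chaos. Hence $R^v$ has the stated orthogonality. Also
$$D^{\kappa+1}R^v=\varepsilon A_{\kappa+1}^rw_1+\varepsilon P_1^{\otimes(\kappa+1)}A_{\kappa+1}^rw_2,$$
where $w_1,w_2$ are uniformly bounded random weights and $P_1$ projects onto the first coordinate of $\mathfrak H$. Lemma 5(c) gives the two derivative bounds.

Now condition on $W_1$. Then $\varepsilon^\kappa N^v=\int\varphi(x,\eta_2(rx))\,d\mu$, where $|\varphi|\le C$ and $\mathbf E\varphi(x,\eta_2(rx))=0$. Sample $x_1,x_2,\dots$ independently from $\mu$ and fix them. The correlation matrix of $(\eta_2(rx_j))_{j\le l}$ is at most $p_lI$, where
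$$p_l=\max_{i\le l}\sum_{j\le l}|B_2(r(x_i-x_j))|/B_2(0).$$
Lemma 2 and Hoeffding's lemma give, for real $s$,
$$\mathbf E\exp\Big(\frac sl\sum_{j\le l}\varphi(x_j,\eta_2(rx_j))\Big)\le\exp(Cs^2p_l/l).$$
By (1) and the uniform law of large numbers, $\limsup p_l/l\le Cr^{-n}$ for almost every sample. The law of large numbers and Fatou's lemma therefore give $\mathbf E[e^{s\varepsilon^\kappa N^v}\mid W_1]\le e^{Cs^2r^{-n}}$. Since $\varepsilon^{-\kappa}r^{-n/2}\le C\omega$, the tail bound follows. Together with Lemma 1(b) it yields (10). ∎

Taking $v=0$, we get $X_{r,G}=X_\kappa+R+N$, where $R=I_\kappa(K_r-K)+R^0$ and $N=N^0$. Lemmas 5 and 6, combined with Lemma 1(b) and with repeated use of Lemma 1(a) respectively, give
$$\|R\|_p\le C\big(\omega p^{1/2}+gp^{\kappa/2}+\varepsilon p^{(\kappa+1)/2}\big),\qquad\|DR\|_p\le C(\varepsilon+g+\omega)p^{\kappa/2}.\tag{11}$$

We turn to the limit. For $\varphi\in C_c^\infty(\mathbb R^d)$, Fourier inversion gives $v_\varphi\in\mathfrak H$ with $\int v_\varphi\cdot\overline{e_x^\infty}\,d\lambda=\varphi(x)$. It is a multiple of $\|\lambda\|^{(d-\alpha)/2}\hat\varphi(\lambda)q_\infty$. By Fubini's theorem, contraction with $v_\varphi$ acts as
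$$(A_k^\infty w)\otimes_1v_\varphi=A_{k-1}^\infty(w\varphi).\tag{12}$$

**Lemma 7.** *(a) $\Lambda$ is positive and attained. For every $\delta>0$ there is $\theta\in(0,\delta)$ such that each $w$ with $\|w\|\le1+\theta$ and $J(w)\ge\Lambda-2\theta$ lies within distance $\delta$ of a maximizer.*

*(b) Let $\theta>0$. Every finite subset of $\mathfrak H$ is contained in a finite-dimensional subspace $\mathfrak F$ with the following property. Let $\zeta\in\mathfrak F$ be the Gaussian vector with $\langle\zeta,u\rangle=W(u)$ for $u\in\mathfrak F$. For large $t$, outside an event of probability at most $Ce^{-2t^2}$,*
$$\|\zeta\|\le3t,\quad|X_\kappa-J(\zeta)|\le\theta t^\kappa,\quad\|DX_\kappa-\nabla J(\zeta)\|\le\theta t^{\kappa-1},\quad\|D^2X_\kappa\|\le Ct^{\kappa-2}.\tag{13}$$

*Proof.* (a) By (12), $J(v_\varphi)=\int\varphi^\kappa h\,d\mu$. This is positive if $\varphi$ is close in $L_\kappa(\mu)$ to $\operatorname{sgn}h$ for odd $\kappa$, or to $\mathbf 1_{\{h>0\}}$ for even $\kappa$. Since $K$ is a limit of finite-rank tensors, $J$ is weakly continuous on bounded sets.

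Suppose that $\limsup\|w_j\|\le1$ and $\liminf J(w_j)\ge\Lambda$. Any weak limit point $w$ has $\|w\|\le1$ and $J(w)\ge\Lambda>0$. So $w$ is a maximizer of norm one, and the convergence to it is strong. This proves (a).

(b) Let $K'$ be the projection of $K$ onto $\mathfrak F^{\otimes\kappa}$. Enlarging $\mathfrak F$ makes $\|K-K'\|$ arbitrarily small. Lemma 1(a) with $p=2t^2$ gives the required bounds for $I_\kappa(K-K')$, for its derivative and for $D^2X_\kappa$.

The variable $I_\kappa(K')$ differs from $\langle K',\zeta^{\otimes\kappa}\rangle=J(\zeta)$ by a polynomial in $\zeta$ of degree at most $\kappa-2$. Replacing $K$ by $K'$ changes $\nabla J(\zeta)$ by at most $\kappa\|K-K'\|\|\zeta\|^{\kappa-1}$. Finally, $P(\|\zeta\|>3t)\le e^{-2t^2}$ for large $t$. ∎

*Proof of Lemma 3.* For $\kappa=1$, the derivative $DX_\kappa$ is a non-zero constant. Let $\kappa\ge2$ and $l\in\mathbb N$. Since $\mu$ has no atoms, there are $l$ disjoint open balls of positive measure $|h|\mu$. In each of them choose a test function $\varphi_i$ with $\int\varphi_i^\kappa h\,d\mu\ne0$, and put $v_i=v_{\varphi_i}$. By (12), $D_{v_i}D_{v_j}X_\kappa=0$ for $i\ne j$, and $D_{v_i}^\kappa X_\kappa$ is a non-zero constant.

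Let $(v_i^*)$ be the dual basis in the span of $(v_i)$, and put $Z_i=W(v_i^*)$. Condition on the restriction of $W$ to the orthogonal complement of this span. Then $D_{v_i}X_\kappa$ is a polynomial of degree $\kappa-1$ in $Z_i$ alone, with a non-random leading coefficient. Its modulus is at most $s$ on a set of length at most $Cs^{1/(\kappa-1)}$. The vector $(Z_i)$ has a bounded density, so $P(\|DX_\kappa\|\le s)\le Cs^{l/(\kappa-1)}$. As $l$ is arbitrary, all negative moments are finite.

Next apply Lemma 7(b) with $\mathfrak F$ containing a maximizer $u$. On the event (13), the inequality $X_\kappa>z$ forces $\Lambda\|\zeta\|^\kappa\ge(\Lambda-\theta)t^\kappa$. On the same event, for large $t$, it is implied by $\|\zeta-(1+2\theta/\Lambda)tu\|\le1$. Since $\theta$ is arbitrary, $\ln\Psi(z)\sim-t^2/2$. In particular,
$$\Psi(z)\ge ce^{-2t^2/3},\qquad z\in\mathbb R.\tag{14}$$

Put $V=DX_\kappa/\|DX_\kappa\|^2$. Then $\|V\|$ and
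$$D^*V=\frac{\kappa X_\kappa}{\|DX_\kappa\|^2}+\frac{2\langle D^2X_\kappa,(DX_\kappa)^{\otimes2}\rangle}{\|DX_\kappa\|^4}$$
have moments of all orders. By [21, Proposition 2.1.1], $X_\kappa$ has the continuous density $\mathbf E[\mathbf 1_{\{X_\kappa>z\}}D^*V]$.

Fix a small $\theta$. Euler's identity $\langle\nabla J(\zeta),\zeta\rangle=\kappa J(\zeta)$ shows that (13) and $X_\kappa>z/2$ imply $\|DX_\kappa\|\ge ct^{\kappa-1}$. Hence they imply
$$\|V\|\le Ct^{1-\kappa},\qquad|D^*V|\le Ct^{2-\kappa}.\tag{15}$$
Applying the Cauchy–Schwarz inequality on the exceptional event, we get $-\Psi'(z)\le Ct^{2-\kappa}\Psi(z)+Ce^{-t^2}$. By (14), the second term is absorbed in the first. ∎

*Proof of Lemma 4.* Put $Y=(X_\kappa-z+Q)_+-(X_\kappa-z-Q)_+$ and $\mathcal A=\{X_\kappa+Q>z\}$. Then $0\le Y\le2Q\mathbf 1_{\mathcal A}$ and
$$DY=\mathbf 1_{\{-Q<X_\kappa-z\le Q\}}DX_\kappa+\big(\mathbf 1_{\mathcal A}+\mathbf 1_{\{X_\kappa-z>Q\}}\big)DQ.$$
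The identity $\mathbf E\langle DY,V\rangle=\mathbf E[YD^*V]$ gives
$$\pi_z(Q)\le2\,\mathbf E\big[\mathbf 1_{\mathcal A}\big(Q|D^*V|+\|DQ\|\,\|V\|\big)\big].\tag{16}$$
This proves the first claim, and also the second one for bounded $t$.

Let $t$ be large and $p=2t^2$. By Markov's inequality, $P(Q>z/2)\le e^{-2t^2}$. So (15) holds on $\mathcal A$ outside an event of probability at most $Ce^{-2t^2}$. Hölder's inequality in (16) gives
$$\pi_z(Q)\le C\varsigma P(\mathcal A)^{1-1/p}+C\varsigma\,t^\kappa e^{-t^2}\le C\varsigma P(\mathcal A).$$
The last step uses $P(\mathcal A)\ge\Psi(z)$ and (14). Since $P(\mathcal A)\le\Psi(z)+\pi_z(Q)$, the claim follows once $C\varsigma\le1/2$. ∎

*Proof of Theorem 1.* By (4), it is enough to show that $\pi_z(|R|+|N|)\le C\Delta\Psi(z)$.

*The case $t\le\ln r$.* All previous bounds hold with $\omega'=r^{-\beta'}$ in place of $\omega$, where $\beta<\beta'<(n-\kappa\alpha)/2$. By Lemma 6 and (14),
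$$P(|N|>\omega'\ln^2r)\le2e^{-c\ln^4r}\le C\omega\Psi(z).$$
For $Q=|R|+\omega'\ln^2r$, the bounds (11) give $\varsigma\le C(\varepsilon t^3+gt^2+\omega'\ln^3r)\le C\Delta$. Lemma 4 completes this case.

*The case $t>\ln r$.* Call a quantity *negligible* if it is at most $Ce^{-(1/2+c)t^2}$. By Lemma 3, negligible quantities are $O(\omega\Psi(z))$. Integrating the bound on $-\Psi'/\Psi$ from Lemma 3 gives
$$P(|X_\kappa-z|\le st^{\kappa-2})\le Cse^{Cs}\Psi(z),\qquad0\le st^{\kappa-2}\le z/2.\tag{17}$$

If $\kappa\ge3$, put $Z=0$. If $\kappa\le2$, let $Z$ be the conditional expectation of $R$ given the restriction of $W$ to $\mathfrak E^\perp$. Here $\mathfrak E$ is the span of $K$ for $\kappa=1$. For $\kappa=2$ it is the eigenspace of the operator $K$ for its largest eigenvalue $\Lambda$. In all cases,
$$\pi_z(|R|+|N|)\le\pi_z(3|N|)+\pi_z(3|R-Z|)+\pi_z(3|Z|).$$

*The first term.* Since $X_\kappa$ is a function of $W_1$, Lemma 6 gives $\pi_z(3|N|)\le2\mathbf Ee^{-c(X_\kappa-z)^2/\omega^2}$. The contribution of $|X_\kappa-z|>z/4$ is negligible. Cut the remaining range into intervals of length $\omega$. By (17) and $\omega t^{2-\kappa}\le\Delta$, it contributes at most
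$$C\Delta\Psi(z)\sum_{j\ge1}je^{Cj-c(j-1)^2}\le C\Delta\Psi(z).$$

*The second term.* We claim that $\|R-Z\|_{t^2}\le C\Delta t^{\kappa-2}$. For $\kappa\ge3$ this follows from (11).

Let $\kappa\le2$ and let $u\in\mathfrak E$ be a unit vector. Then $\|D^\kappa D_uR^0\|\le\|D^{\kappa+1}R^0\|_*\le C\varepsilon$. Lemmas 1(a) and 5(b) give
$$\|D_uR\|_{t^2}\le C\big(\varepsilon t^\kappa+gt^{\kappa-1}+\omega^2\mathbf 1_{\{\kappa=1\}}\big).$$
Applying Lemma 1(a) in the finitely many coordinates of $\mathfrak E$, with the other coordinates fixed, proves the claim.

Thus $|R-Z|\le C\Delta t^{\kappa-2}$ outside an event of negligible probability. By (17), $\pi_z(3|R-Z|)\le C\Delta\Psi(z)$.

*The third term.* Only $\kappa\le2$ has to be considered. By (11), $\|t^{2-\kappa}Z\|_p\le C\Delta\sqrt p$ for $2\le p\le t^2$. Hence $3t^{2-\kappa}|Z|\le C\Delta t$ outside an event of negligible probability. Let $\tilde Z$ equal $3t^{2-\kappa}|Z|$ when this bound holds, and zero otherwise. Then $\tilde Zt^{\kappa-2}=o(z)$ and $\|\tilde Z\|_p\le C\Delta\sqrt p$ for all $p\ge2$. So, for each fixed $q$,
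$$\|\tilde Ze^{C\tilde Z}\|_q=O(\Delta).\tag{18}$$

If $\kappa=1$, then $\tilde Z$ is independent of $X_\kappa$, and (17) and (18) finish the proof.

If $\kappa=2$, write $X_\kappa=\Lambda\chi+X'$. Here $\chi$ is chi-square with $l=\dim\mathfrak E$ degrees of freedom and is independent of $(X',\tilde Z)$. The other eigenvalues of $K$ lie below $\Lambda$ and are separated from it, so $\mathbf Ee^{sX'}<\infty$ for some $s>1/(2\Lambda)$. Therefore $P(X'>(1-\delta)z)$ is negligible for small $\delta$. On the complementary event, the chi-square density gives
$$P\big(|X_\kappa-z|\le\tilde Z\mid X',\tilde Z\big)\le Cz^{l/2-1}e^{-z/(2\Lambda)}\,(1+|X'|)^le^{X'/(2\Lambda)}\,\tilde Ze^{C\tilde Z}.$$
The factor $(1+|X'|)^le^{X'/(2\Lambda)}$ has a finite moment of some order greater than one. Also
$$\Psi(z)\ge P(X'\ge-C)\,P(\Lambda\chi>z+C)\ge cz^{l/2-1}e^{-z/(2\Lambda)}.$$
Hölder's inequality and (18) give $\pi_z(3|Z|)\le C\Delta\Psi(z)$. ∎

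*Proof of Corollary 1.* Let $Y=\mathbf E[X_{r,G}\mid W_1]$. For large $\|x\|$, both $|B(x)|$ and $|B_1(x)|$ are at most $1/2$. Hence $|B^j(x)-B_1^j(x)|\le C(1+\|x\|)^{-n-1}$ uniformly in $j$. By (1),
$$\|X_{r,G}-Y\|_2^2=\varepsilon^{-2\kappa}\sum_j\frac{C_j^2}{j!}\iint(B^j-B_1^j)(r(x-y))\,h(x)h(y)\,d\mu\,d\mu\le C\omega^2.$$

The component of $Y-X_\kappa$ in the chaos of order $\kappa$ is $\mathbf E[I_\kappa(K_r-K)\mid W_1]$, with norm at most $C(g+\omega)$. Since $|B_1|\le B_1(0)<1$, we have $(j+1)|B_1|^j\le C(|B|^{\kappa+1}+|B_2|)$ for $j>\kappa$. By (1) and (8), the higher chaoses of $Y$ have total $\mathbb D^{1,2}$ norm at most $C(\varepsilon+\omega)$.

Apply (4) and the first part of Lemma 4 with $Q=|Y-X_\kappa|+\omega^{2/3}$. Since $P(|X_{r,G}-Y|>\omega^{2/3})\le C\omega^{2/3}$, the first claim follows.

For the second claim, note that $\Delta\Psi(z)\le C(\varepsilon+g+\omega)$ for all $z$. Theorem 1 covers all $z$ up to the point where $\Delta=c$. At that point both tails are $O(\varepsilon+g+\omega)$, and they decrease afterwards. ∎

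*Proof of Theorem 2.* Small constants $\delta,\theta,\delta_0,c$ will be fixed in this order.

*Step 1: uniform bounds.* By Assumption 3, $\bar G^{(\kappa+1)}$ is bounded. So, for $k\le\kappa$, the $k$-th derivatives of $\bar G(m)$ and $m^\kappa$ differ by at most $C|m|^{\kappa+1-k}$. By (9) and Lemma 5(a),
$$\|t^{k-\kappa}\nabla^kJ_r(tw)-\nabla^kJ(w)\|\le C(\varepsilon t+g+\omega),\qquad\|w\|\le2,\quad0\le k\le\kappa.\tag{19}$$

Let $(v,\varrho)$ solve (5) for some $i$. Put
$$b=\|v\|,\qquad u=v/b,\qquad M=\nabla^2J_r(v)/\varrho,\qquad\Theta=\tfrac12\big(I_2(\Pi M\Pi)-\langle Mu,u\rangle\big).$$
We have $\nabla J(u_i)=\kappa\Lambda u_i$. By (19), if $\delta_0$ and $c$ are small, then $\varrho t^{2-\kappa}$ is close to $\kappa\Lambda$ and $M$ is close to $\nabla^2J(u_i)/(\kappa\Lambda)$. The latter operator is compact, so Assumption 4 keeps the eigenvalues of $\Pi M\Pi$ below a constant less than one. Hence, for some $q>1$,
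$$\mathbf Ee^{q\Theta}\le C,\qquad\mathcal D(M,u)=\mathbf Ee^\Theta\ge e^{\mathbf E\Theta}\ge1/C.\tag{20}$$
These constants remain valid when $\delta_0$ and $c$ are decreased.

*Step 2: the contribution of one solution.* Let $\mathcal S=\{|W(u)-b|\le\delta b\}$ and $T=-W(v)$. The Cameron–Martin formula gives
$$P(X_{r,G}>z,\ \mathcal S)=e^{-b^2/2}\,\mathbf E\big[e^T;\ X^v>z,\ |T|\le\delta b^2\big].\tag{21}$$
By Lemma 6 and (5), $(X^v-z)/\varrho=-T+\Theta+\mathcal E$, where
$$\mathcal E=\frac{\langle Mu,u\rangle T^2}{2b^2}-\frac Tb\,W(\Pi Mu)+\mathcal E',\qquad\varrho\,\mathcal E'=\sum_{k=3}^\kappa\frac{I_k(\nabla^kJ_r(v))}{k!}+R^v+N^v.$$
For $2\le p\le b^2$, the bounds (10), (19) and $\varepsilon b\le C$ give
$$\|\mathcal E'\|_p\le C\big(p^{3/2}/b+\omega p^{1/2}\big).$$

Put $p(s)=2|s|+2\ln b$ and $\psi(s)=C\big(p(s)^{3/2}/b+\omega p(s)^{1/2}\big)$, with $C$ large. For an integer $0\le j\le\delta b^2$, apply Markov's inequality of order $p(j)$ to $\mathcal E'$ and to $W(\Pi Mu)$. It gives
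$$P\big(j\le|T|<j+1,\ |\mathcal E|>\psi(T)\big)\le2e^{-2j}b^{-2}.$$
So the event $\{|\mathcal E|>\psi(T)\}$ contributes $O(b^{-2})$ to the expectation in (21). The variable $T$ has law $N(0,b^2)$ and is independent of $\Theta$. Up to $O(b^{-2})$, that expectation therefore lies between the two numbers
$$\frac1{\sqrt{2\pi}\,b}\int_{|s|\le\delta b^2}e^{s-s^2/(2b^2)}\,P\big(\Theta>s\pm\psi(s)\big)\,ds.$$

Since $\ln b\le C\ln r$, the function $\psi$ tends to zero uniformly on bounded sets. For large $r$ and $z$ we also have $\psi(s)\le1+C'\sqrt\delta\,|s|$ on the range of integration, with $C'$ independent of $\delta$. Choose $\delta$ so that $q(1-C'\sqrt\delta)>1$. By (20), both integrands are then dominated by one exponentially decaying function.

On a bounded interval, compare the integrals with those obtained by shifting $s$ by $\pm\sup\psi=o(1)$. It follows that both equal $\int e^sP(\Theta>s)\,ds+o(1)=\mathbf Ee^\Theta+o(1)$. Thus
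$$P(X_{r,G}>z,\ \mathcal S)\sim\mathcal D(M,u)\,\bar\Phi(b).\tag{22}$$

*Step 3: localization.* Let $\mathcal S_i$ be the event associated with $v_i$, and put $\hat v_i=v_i/\|v_i\|$. Then $\|\hat v_i-u_i\|\le2\delta_0$. If $\delta_0\le\delta$ and $i\ne j$, the event $\mathcal S_i\cap\mathcal S_j$ implies $W(\hat v_i+\hat v_j)\ge2(1-\delta)^2t$. Since $\|u_i+u_j\|<2$, we can decrease $\delta$ so that
$$P(\mathcal S_i\cap\mathcal S_j)\le e^{-(1+\delta)t^2/2},\qquad\|u_i-u_j\|>\delta.$$

Take $\theta$ from Lemma 7(a) for the distance $\delta/4$, and put $\delta_0=\theta/12$. Apply Lemma 7(b) with $\mathfrak F$ containing all $u_i$. Let $c$ be small. By (10), (11) and (13), outside an event of probability at most $Ce^{-(1+\theta)t^2/2}$ we have
$$|X_{r,G}-J(\zeta)|\le2\theta t^\kappa,\qquad\|\zeta\|\le(1+\theta)t,\qquad\max_i|W(\hat v_i-u_i)|\le\delta t/4.$$
Under these bounds, $X_{r,G}>z$ implies $\|\zeta-tu_i\|\le\delta t/4$ for some $i$, and then $\mathcal S_i$ occurs. Since $\|v_i\|^2\le(1+\theta/4)t^2$, all exceptional probabilities in this step are $o(\bar\Phi(\|v_i\|))$. Summing (22) over $i$ gives the asymptotic formula.

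*Step 4: existence of solutions.* By dominated convergence, $J_r$ is weakly continuous on bounded sets. So the set
$$\{w:\ \|w-u_i\|\le\delta_0,\ J_r(tw)\ge z\}$$
is weakly compact. Take $\theta'$ from Lemma 7(a) for the distance $\delta_0/2$. If $c$ is small, (19) shows that this set contains $(1+\theta')u_i$ and that $J\ge\Lambda-\theta'$ on it.

An element $w$ of least norm in the set therefore satisfies $\|w-u_i\|\le\delta_0/2$. By minimality $J_r(tw)=z$, and by (19) $\langle\nabla J_r(tw),w\rangle>0$. The Lagrange multiplier rule shows that $v_i=tw$ solves (5). ∎

*Proof of Theorem 3.* The operator $U_1^\infty A_1^\infty$ has kernel $\|x-y\|^{-\alpha}$. By the Funk–Hecke formula, it acts on spherical harmonics of degree $j$ as multiplication by $\sigma_*^2\nu_j$, where $\nu_0=1$. Put $u_0=A_1^\infty1/\sigma_*$, so that $U_1^\infty u_0\equiv\sigma_*$.

Lieb's sharp Hardy–Littlewood–Sobolev inequality on the sphere [18] states that
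$$\iint\frac{w(x)w(y)}{\|x-y\|^\alpha}\,d\mu\,d\mu\le\sigma_*^2\,\|w\|^2_{L_{2n/(2n-\alpha)}(\mu)}.$$
By Lemma 5(a), $J(v)=\int(U_1^\infty v)^\kappa d\mu$. For a unit vector $v$, Hölder's inequality and duality give
$$J(v)\le\|U_1^\infty v\|_{L_{2n/\alpha}(\mu)}^\kappa\le\sigma_*^\kappa.$$
As $\kappa<2n/\alpha$, equality forces $|U_1^\infty v|\equiv\sigma_*$. The top eigenvalue is simple, so $v=\pm u_0$.

Hence $\Lambda=\sigma_*^\kappa$. The maximizers are $u_0$ for odd $\kappa$ and $\pm u_0$ for even $\kappa$. At each of them, $\nabla^2J/(\kappa\Lambda)=(\kappa-1)\sigma_*^{-2}A_2^\infty1$, and $A_2^\infty1=A_1^\infty U_1^\infty$ by (7). The non-zero eigenvalues on $u_0^\perp$ are therefore
$$(\kappa-1)\nu_j\le\frac{(\kappa-1)\alpha}{2n-\alpha}<1,\qquad j\ge1.$$
So Assumption 4 holds.

(a) Put $z=y/\varepsilon^\kappa$. For a root $m$, let $v=m\varepsilon\sigma_r^{-2}A_1^r1$. By isotropy, $\varepsilon U_1^rv\equiv m$. Thus $J_r(v)=z$ and $\|v\|=|m|/\sigma_r$. By (9), $\nabla J_r(v)=\varrho v$, where
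$$\varrho=\frac{\sigma_r^2\bar G'(m)}{\varepsilon^\kappa m}>0,\qquad\frac{\nabla^2J_r(v)}\varrho=\frac{m\bar G''(m)}{\bar G'(m)}\,\frac{\varepsilon^2}{\sigma_r^2}\,A_2^r1.$$
Lemma 5(a) gives $\sigma_r/\varepsilon=\sigma_*+O(g+\varepsilon)$ and $A_k^r1\to A_k^\infty1$ for $k=1,2$. Also $|m|\sim y^{1/\kappa}$ as $y\to0$. Therefore $v$ solves (5) when $y_0$ is small. By (20), $\mathcal D$ is continuous on the relevant set, and Theorem 2 gives (a).

(b) Put $s=z^{1/\kappa}$. Inverting $\bar G(m)=m^\kappa\big(1+C_{\kappa+1}m/(\kappa+1)!+O(m^2)\big)$ gives
$$\frac{m^2}{2\sigma_r^2}=\frac{s^2}{2\sigma_*^2}-\operatorname{sgn}(m)\,\gamma_G\,\varepsilon s^3+O\big(\varepsilon^2s^4+(g+\varepsilon)s^2\big).$$
The remainder tends to zero, so by (a)
$$P(X_{r,G}>z)\sim\mathcal D_0(\kappa-1)\,\bar\Phi(s/\sigma_*)\sum_me^{\operatorname{sgn}(m)\gamma_Gw}.$$
For the same thresholds $z$, now take radii so large that $\Delta\to0$. For these radii the last formula holds with $w=0$, and by Theorem 1 it gives the asymptotics of $\Psi(z)$. Dividing the two formulas proves (b). ∎

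## 5. Examples

The simulations in [3] use the Cauchy field with $d=3$ and $B(x)=(1+\|x\|^2)^{-1/3}$, the rank $\kappa=2$, and observations on spheres and cube surfaces. Here $n=2$, $\alpha=2/3$ and $\varepsilon\sim r^{-1/3}$. The function $L(1/s)$ is proportional to $s^{7/6}\mathcal K_{7/6}(s)$, where $\mathcal K$ is the modified Bessel function. Its derivative is $O(s)$ at zero, so (3) holds with $g(r)=r^{-2}$.

For both surfaces, for the weights used in [3] and for any $\beta<1/3$, Theorem 1 gives
$$\frac{P(X_{r,G}>z)}{P(X_2>z)}=1+O\big(r^{-1/3}z^{3/2}+r^{-\beta}\big),\qquad0\le z\le cr^{2/9}.$$
The Kolmogorov distance is $O(r^{-\beta})$, whereas [3, Theorem 4] gives exponents below $1/9$ for spheres.

Consider the sphere with $h\equiv1$, where $\sigma_*^2=3\cdot2^{-5/3}$. For $G=H_2+H_3$ and $z=(wr^{1/3})^{2/3}$, Theorem 3(b) shows that the ratio of the tails tends to $\cosh\big(w/(2\sigma_*^2)\big)>1$.

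For $G(s)=\mathbf 1_{\{|s|>u\}}-2\bar\Phi(u)$ with $u>0$, the error $\hat a_r-a$ is the centred fraction of the sphere on which $|\eta|>u$. Theorem 3(a) is unaffected by a positive rescaling of $G$. It gives the exact asymptotics of the probability that this fraction exceeds its mean by a small fixed amount, with $\bar G(m)=\bar\Phi(u-m)+\bar\Phi(u+m)-2\bar\Phi(u)$.

## 6. Directions for future research

The results above determine how far into the tail the Hermite-type approximation of the LSE is valid, and what replaces it further out. They do not cover the lower tail when $\kappa$ is even and $h\ge0$, because the corresponding constant $\Lambda$ is zero. The term containing $\omega$ in Theorem 1 is not claimed to be optimal.

Theorem 2 is restricted to non-degenerate maximizers and to deviations below a fixed level. It would be interesting to treat manifolds of maximizers. For spheres, it is open whether the optimal shift stays constant at higher levels.

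Another problem is to find the exact zone of relative convergence when $G$ grows faster than Assumption 3 allows.

## References

1. Adamczak R, Wolff P. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. Probab Theory Related Fields. 2015;162:531–586.
2. Anh V, Leonenko N, Olenko A, Vaskovych V. On rate of convergence in non-central limit theorems. Bernoulli. 2019;25:2920–2948.
3. Anh V, Olenko A, Vaskovych V. On LSE in regression model for long-range dependent random fields on spheres. arXiv:1905.09123.
4. Bahadur RR, Ranga Rao R. On deviations of the sample mean. Ann Math Statist. 1960;31:1015–1027.
5. Ben Arous G. Méthodes de Laplace et de la phase stationnaire sur l'espace de Wiener. Stochastics. 1988;25:125–153.
6. Bercu B, Gamboa F, Lavielle M. Sharp large deviations for Gaussian quadratic forms with applications. ESAIM Probab Stat. 2000;4:1–24.
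7. Bingham NH, Goldie CM, Teugels JL. Regular variation. Cambridge University Press; 1987.
8. Borell C. Tail probabilities in Gauss space. Lecture Notes in Math. 1978;644:73–82.
9. Breitung K. Asymptotic approximations for multinormal integrals. J Eng Mech. 1984;110:357–366.
10. Chen LHY, Shao QM. Normal approximation for nonlinear statistics using a concentration inequality approach. Bernoulli. 2007;13:581–599.
11. Chen WK, Dafnis N, Paouris G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Adv Math. 2015;280:643–689.
12. Cramér H. Sur un nouveau théorème-limite de la théorie des probabilités. Actualités Sci Indust. 1938;736:5–23.
13. Dobrushin RL, Major P. Non-central limit theorems for non-linear functionals of Gaussian fields. Z Wahrsch Verw Gebiete. 1979;50:27–52.
14. Hashorva E, Korshunov D, Piterbarg VI. Asymptotic expansion of Gaussian chaos via probabilistic approach. arXiv:1307.5857.
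15. Ivanov AV, Leonenko NN. Statistical analysis of random fields. Kluwer; 1989.
16. Landkof NS. Foundations of modern potential theory. Springer; 1972.
17. Latała R. Estimates of moments and tails of Gaussian chaoses. Ann Probab. 2006;34:2315–2331.
18. Lieb EH. Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. Ann of Math. 1983;118:349–374.
19. Moldavskaya E. Malliavin smoothness of Hermite processes of arbitrary order and their Wiener integrals. arXiv:2609.13320.
20. Moldavskaya E. From Hermite chaos to an attractive log-gas: explicit high-rank limits of iterated-logarithm and tail constants. arXiv:2610.27261.
21. Nualart D. The Malliavin calculus and related topics. 2nd ed. Springer; 2006.
22. Olenko A, Vaskovych V. Non-central limit theorems for functionals of random fields on hypersurfaces. arXiv:1810.09285.
23. Peligrad M, Sang H, Zhong Y, Wu WB. Exact moderate and large deviations for linear processes. arXiv:1111.0537.
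24. Pisier G. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1986;1206:167–241.
25. Schulte M, Thäle C. Cumulants on Wiener chaos: moderate deviations and the fourth moment theorem. arXiv:1410.7964.
26. Taqqu MS. Convergence of integrated processes of arbitrary Hermite rank. Z Wahrsch Verw Gebiete. 1979;50:53–83.
27. Yadrenko MI. Spectral theory of random fields. Optimization Software; 1983.
28. Zolotarev VM. Concerning a certain probability problem. Theory Probab Appl. 1961;6:201–204.
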